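\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\cost}{cost}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\Hm}{\mathcal H_{-1/2}}
\newcommand{\pol}{\pi_{\mathrm N}}

\title{A Stability Certificate with the Optimal Robustness Exponent for
Neural Boundary Control of One-Dimensional Reaction--Diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a matrix-inequality certificate for neural-network Dirichlet control of
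$z_t=(pz_x)_x+q_cz+f(t,x,z)$ on $(0,1)$, where $f$ is unknown, vanishes at $z=0$
and is $k$-Lipschitz in $z$. It yields regional exponential stability at a
prescribed rate $\delta$ in $L^2$ and in the supremum norm. For $k=0$ it
strengthens a theorem of Biazetto, Fiacchini, Prieur and de Andrade and removes
their spillover condition. For $k>0$ it uses a multiplier that varies in space.
Let $p\in C^2$, $L=\int_0^1p^{-1/2}$ and $q=q_c+\delta\to\infty$. With the network
and the truncation order free, the largest certifiable $k$ is
$\exp(-(c_*+o(1))L\sqrt q)$, where $c_*\in(0.207,0.318)$ is defined by an explicit
limit. Unweighted small-gain criteria cannot reach an exponent below $0.793$.
The exponent $c_*$ is optimal: no deterministic causal controller, even a
nonlinear one with full state information, achieves a smaller exponent with a
decay estimate that is uniform over these time-varying $f$.
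\end{abstract}

\paragraph{Highlights}
\begin{itemize}\itemsep0pt
\item A finite LMI certifies neural boundary controllers under an unknown reaction term
\item Spatial multipliers enlarge the certified margin by a factor exponential in $\sqrt q$
\item No causal controller improves the exponent uniformly over time-varying reaction terms
\end{itemize}

\section{Introduction}

A boundary controller for a parabolic partial differential equation (PDE) is
usually designed on finitely many modes of a nominal model. A useful stability
certificate must cover both the neglected modes and the errors in the model.
This is especially true for a neural network (NN) trained by imitation, which
inherits no guarantee from the expert policy.

For finite-dimensional plants, local quadratic constraints (QCs) on the
activations lead to linear matrix inequalities (LMIs) that certify a region of
attraction \citep{YSA,YSJA}. \citet[Theorem~1]{BFPA} extended this approach to a
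linear reaction--diffusion equation with Dirichlet actuation. Using a
negative-order Lyapunov functional as in \citet{LMP}, they add a spillover term
to the LMI and obtain regional exponential stability in a space weaker than
$L^2$. Their plant is known exactly, so the residual modes never act on the
retained ones. For saturated linear feedback, this cascade structure is known to
produce a cylindrical region of attraction \citep{MPW}. An unknown reaction term
destroys the cascade.

Such terms have been treated for other controllers by small-gain arguments
\citep{KK}, by LMIs \citep{LP}, and by computing the $L^2$ gain of the residual
modes \citep{SF}. These criteria bound the unknown term through its spatial $L^2$
norm and restrict its growth constant $k$. \citet{KK} also showed that boundary
feedback cannot assign arbitrarily small gains. However, a reaction term obeys
the pointwise bound $|f|\le k|z|$, which is much stronger than a norm bound. To
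our knowledge, it has not been determined how much this information is worth,
or whether some controller could handle every $k$.

This paper makes two contributions. The first is a certificate with one
multiplier for each cell of a spatial partition (Theorem~\ref{thm:cert}). It
covers every time-varying reaction term that vanishes at zero and is
$k$-Lipschitz in the state, and it gives decay in $L^2$ and $L^\infty$. For $k=0$
its hypotheses are weaker than those of \citet{BFPA}, and its region of
attraction is larger.

The second contribution, which is the main one, is that this certificate is
optimal on the exponential scale. Suppose that the diffusion coefficient $p$ is
$C^2$. Let $L=\int_0^1p^{-1/2}$, and let the sum $q$ of the reaction coefficient
and the decay rate tend to infinity. With enough modes and no prescribed input
bound, the LMI is feasible up to $k=e^{-(c_*+o(1))L\sqrt q}$, where
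$0.207<c_*<0.318$ (Theorem~\ref{thm:feas}). An unweighted small-gain criterion
cannot go beyond $e^{-(c_0+o(1))L\sqrt q}$, where $c_0=0.793\ldots$
(Proposition~\ref{prop:unweighted}). Finally, no deterministic causal controller
achieves a decay estimate uniform in $f$ when $k>Cq^3e^{-c_*L\sqrt q}$
(Theorem~\ref{thm:limit}).

Several ingredients are classical. The multipliers are a spatial form of the
diagonal scalings of robust control. Such scalings are known to be necessary
for linear loops with finitely many time-varying uncertainty blocks that have
memory \citep{KP,Sh}. Here the uncertainty is memoryless and distributed, and the
controller is arbitrary, as in the question of \citet{XG} on how much
uncertainty feedback can handle. We also use Poisson integrals to express
feedback limitations \citep{FL}, the $\bar\partial$ correction of a cutoff
\citep{Ho}, and a doubling argument of the kind found in \citet{PQS}.

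Section~\ref{sec:prelim} collects the analytic tools and defines $c_*$.
Section~\ref{sec:problem} describes the plant and the controller, and
Section~\ref{sec:stab} proves the certificate. Sections~\ref{sec:feas}
and~\ref{sec:opt} treat its feasibility and its optimality.
Section~\ref{sec:concl} concludes.

\section{Preliminaries on Sturm--Liouville Theory and Poisson Integrals}
\label{sec:prelim}

We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and $\He(Y)=Y+Y^\top$. Square roots
have nonnegative real part. The positive constants $C$ and $c$ may change from
line to line.

\subsection{Sturm--Liouville Estimates}

Let $p\in C^1([0,1])$ be positive, and let $\mathcal Av=-(pv')'$ with
$v'(0)=v(1)=0$. Denote its eigenvalues by $0<\lambda_1<\lambda_2<\cdots$ and its
orthonormal eigenfunctions by $\Phi_n$. The numbers
$\beta_n=-p(1)\Phi_n'(1)=\lambda_n\langle1,\Phi_n\rangle$ are nonzero, and
$\sum\beta_n^2/\lambda_n^2=1$. The space $\Hm$ carries the norm
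$\|z\|_{-1/2}^2=\sum z_n^2/\lambda_n$, where $z_n=\langle z,\Phi_n\rangle$. Put
\[
X(x)=\int_0^xp(y)^{-1/2}\,dy,\qquad L=X(1).
\]
For $\kappa=r+i\xi$ with $r\ge0$, let $\varphi(\cdot,\kappa)$ solve
$(p\varphi')'=\kappa^2\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$.

Assume for the rest of this subsection that $p\in C^2$. The Liouville
transformation and the classical results in \citet[Sections~1.1 and~1.3]{FY} give
\begin{gather}
|\varphi|\le Ce^{rX},\qquad |\varphi'|\le C(1+|\kappa|)e^{rX},\label{eq:upper}\\
\varphi=(p(0)/p)^{1/4}\cosh(\kappa X)+O(e^{rX}/|\kappa|)\qquad(|\kappa|\ge1).
\label{eq:asym}
\end{gather}
They also give a continuous kernel $T$, independent of $\kappa$, such that
\begin{equation}\label{eq:transm}
(\mathcal Tv)(x)=\Big(\frac{p(0)}{p(x)}\Big)^{1/4}
\Big(v(X(x))+\int_0^{X(x)}T(X(x),y)v(y)\,dy\Big)
\end{equation}
maps $\cosh(\kappa\,\cdot)$ to $\varphi(\cdot,\kappa)$. The functions
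$\cosh(\kappa\,\cdot)$ span a dense subspace of $\{v\in H^2(0,L):v'(0)=0\}$. Hence
$(p(\mathcal Tv)')'=\mathcal Tv''$ and $(\mathcal Tv)'(0)=0$ on that space.

\begin{lemma}\label{lem:lower}
If $|\kappa|\ge1$ and $0<r\le|\xi|$, then
$|\varphi(x,\kappa)|\ge c\,(r/|\kappa|)\,e^{rX(x)}$ on $[0,1]$.
\end{lemma}

\begin{proof}
We have $|\cosh\kappa X|^2=\sinh^2(rX)+\cos^2(\xi X)$. Use the cosine when
$|\xi|X\le1$, and $\sinh(rX)\ge\frac12e^{rX}(1-e^{-2r/|\xi|})$ otherwise. This gives
$|\cosh\kappa X|\ge c(r/|\kappa|)e^{rX}$. By \eqref{eq:asym}, the claim follows when
$r$ exceeds a constant $C_1$.

If $r\le C_1$, then $|\varphi'|\le C|\kappa|$, so $|\varphi|\ge1/2$ on
$[0,c/|\kappa|]$. For larger $x$,
\[
C|\kappa||\varphi(x)|\ge|\operatorname{Im}(p\varphi'\bar\varphi)(x)|
=2r|\xi|\int_0^x|\varphi|^2\ge cr.\qedhere
\]
\end{proof}

\subsection{The Robustness Exponent}

Let $R$ be holomorphic in $\re s>0$, and continuous and polynomially bounded on
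$\re s\ge0$. The Poisson inequality states that
\begin{equation}\label{eq:poisson}
\log|R(s_0)|\le\frac1\pi\int_\R\log|R(is_0y)|\,\frac{dy}{1+y^2},\qquad s_0>0.
\end{equation}
We shall apply it with $\kappa=\sqrt{is_0y-Q}=r+i\xi$ and $s_0\ge Q\ge1$. Then
$\xi^2=Q+r^2$ and $2r|\xi|=s_0|y|$. Thus Lemma~\ref{lem:lower} applies for
$y\ne0$, and
\begin{equation}\label{eq:kappa}
|\kappa|^2\le s_0(1+|y|),\qquad |\kappa|/r\le2(1+1/|y|).
\end{equation}

For an even continuous function $m$ of at most linear growth, let $U_m$ be the
Poisson extension to the right half-plane of
$i\omega\mapsto m(\re\sqrt{i\omega-1})$. Define
\[
(\cP m)(r)=U_m(1+r^2)
=\frac1\pi\int_\R m\Big(\re\sqrt{i(1+r^2)y-1}\Big)\frac{dy}{1+y^2}.
\]
The operator $\cP$ is linear, preserves order and fixes constants. If
$r=\re\sqrt{i\omega-1}$, then $\sqrt{1+r^2}=\re\sqrt{1+i\omega}$ and
$1+2r^2=|1+i\omega|$. The functions $\re\sqrt{1+s}$ and $\log|1+s|$ are the Poisson
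integrals of their boundary values. Therefore
\begin{equation}\label{eq:ident}
\cP\big[\sqrt{1+r^2}\,\big]=\sqrt{2+r^2},\qquad
\cP\big[\log(1+2r^2)\big]=\log(2+r^2).
\end{equation}
Let $\mathcal C$ be the set of even convex functions $m$ for which $m(r)-|r|$ is
bounded. Every such function is $1$-Lipschitz.

\begin{lemma}\label{lem:convex}
If $m\in\mathcal C$, then $\cP m\in\mathcal C$ and
\begin{equation}\label{eq:sandwich}
m(r)\le U_m(s)\le(\cP m)(r)\qquad\text{for }\re s>0,\quad r=\re\sqrt{s-1}.
\end{equation}
\end{lemma}

\begin{proof}
The function $W(\kappa)=U_m(1+\kappa^2)$ is harmonic in
$D=\{r+i\xi:\xi^2<1+r^2\}$ and even in $\xi$. It is $O(1+|\kappa|)$ and equals $m(r)$
on $\partial D$. The function $\re(2+\kappa^2)^{3/4}$ is positive and harmonic in $D$
and grows like $|\kappa|^{3/2}$. Hence the maximum principle holds on open subsets
of $D$ for subharmonic functions of linear growth. Since $m(\re\kappa)$ is
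subharmonic, we obtain $m(r)\le W(r+i\xi)$.

Fix $\xi_0>0$. On $D\cap\{\xi>\xi_0/2\}$ we have $|\xi_0-\xi|<\xi$, so
$W(r+i\xi)-W(r+i(\xi_0-\xi))$ is defined and harmonic there. It vanishes for
$\xi=\xi_0/2$, and it is nonpositive on $\partial D$ by the preceding inequality.
It is therefore nonpositive. Taking $\xi=\xi_0$ gives
$W(r+i\xi_0)\le W(r)=(\cP m)(r)$, which proves \eqref{eq:sandwich}.

It follows that $W_{rr}=-W_{\xi\xi}\ge0$ on the real axis, so $\cP m$ is convex.
By \eqref{eq:ident}, $\cP m-|r|$ is bounded.
\end{proof}

\begin{lemma}\label{lem:cstar}
Let $b_J=(\cP^J|\cdot|)(0)$. The limit
\begin{equation}\label{eq:cstar}
c_*=\lim_{J\to\infty}b_J/J
\end{equation}
exists and equals $\inf_{m\in\mathcal C}\sup_r(\cP m-m)(r)$. Moreover,
\begin{gather}
\sup_{j\ge0}\cP^j\big[\log(1+r^2)\big](0)<\infty,\label{eq:logmoment}\\
\frac{\sqrt2-1}2\le c_*\le\sqrt3-\sqrt2,\qquad
c_0:=b_1=\frac{2\sqrt2}\pi\log(1+\sqrt2).\notag
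\end{gather}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:convex}, $\cP^J|\cdot|$ is $1$-Lipschitz, so
$\cP^J|\cdot|\le|\cdot|+b_J$. Thus $(b_J)$ is subadditive and the limit exists. The
function $m=J^{-1}\sum_{j<J}\cP^j|\cdot|$ belongs to $\mathcal C$ and satisfies
$\cP m-m\le b_J/J$. Conversely, if $m\in\mathcal C$ and $\cP m\le m+g$, iteration
gives $b_J\le Jg+C$. This proves the variational formula.

Let $\psi(r)=(1+r^2)^{1/4}$. If $r=\re\sqrt{i\omega-1}$, then
$\psi(r)\le1+(|\omega|/2)^{1/4}$. Hence $\cP\psi\le1+\vartheta\psi$ with
$\vartheta=2^{-1/4}/\cos(\pi/8)<1$, which gives \eqref{eq:logmoment}.

For the bounds on $c_*$, put $y=1/(2+r^2)\in(0,1/2]$ and
\[
F=\sqrt{2+r^2}-\sqrt{1+r^2}=\frac{1-\sqrt{1-y}}{\sqrt y},\qquad
\tau=\log\frac{1+2r^2}{2+r^2}=\log(2-3y).
\]
Average against the probability measure $J^{-1}\sum_{j<J}\cP^j[\,\cdot\,](0)$. By
\eqref{eq:ident} the sums telescope, and by \eqref{eq:cstar} and
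\eqref{eq:logmoment} the means of $F$ and $\tau$ tend to $c_*$ and $0$. Also,
\[
-3\frac{dF}{d\tau}=\frac{2-3y}{1-y}\cdot\frac{\sqrt{1-y}}{1+\sqrt{1-y}}\cdot
\frac1{2\sqrt y}
\]
decreases in $y$, so $F$ is concave in $\tau\in[-\log2,\log2]$. Its values at
$\tau=-\log2$, $0$ and $\log2$ are $\sqrt2-1$, $\sqrt3-\sqrt2$ and $0$. The chord
gives the lower bound, and Jensen's inequality gives the upper bound.

Finally, the substitution $\omega=\sinh2t$ gives
$b_1=\frac4\pi\int_0^\infty\frac{\sinh t}{\cosh2t}\,dt$, which has the stated value.
\end{proof}

\section{Problem Statement}\label{sec:problem}

\subsection{The Uncertain Reaction--Diffusion System}

We study
\begin{equation}\label{eq:pde}
z_t=(pz_x)_x+q_cz+f(t,x,z),\qquad z_x(t,0)=0,\quad z(t,1)=u(t),\quad z(0)=z_0,
\end{equation}
with $q_c\in\R$. The unknown term belongs to the class $\mathcal F_k$ of functions
that are measurable in $(t,x)$, $k$-Lipschitz in $z$, and zero at $z=0$. The plant
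of \citet{BFPA} is the case $k=0$.

A solution is a function
$z\in C([0,\infty);\Hm)\cap L^2_{\rm loc}([0,\infty);L^2)$ satisfying
\begin{equation}\label{eq:modes}
\dot z_n=(q_c-\lambda_n)z_n+\beta_nu+\langle f(t,\cdot,z),\Phi_n\rangle,\qquad n\ge1.
\end{equation}
Existence and uniqueness, in open and closed loop, are proved in
Appendix~\ref{app:wp}.

\subsection{Finite-Dimensional Model}

Fix a decay rate $\delta>0$ and a truncation order $n_0$. Set
\begin{gather*}
q=q_c+\delta,\qquad a_n=\lambda_n-q,\qquad
A=\operatorname{diag}(q_c-\lambda_n)_{n\le n_0},\\
Z=(z_n)_{n\le n_0},\qquad B=(\beta_n)_{n\le n_0},\qquad \Phi=(\Phi_n)_{n\le n_0},
\end{gather*}
where the last three are columns. Write $z=z^++z^-$ with $z^+=\Phi^\top Z$. For a
finite partition of $(0,1)$ into intervals $I_j$, and when $a_{n_0+1}>0$, define
\[
G_j=\int_{I_j}\Phi\Phi^\top dx,\qquad \Sigma=\sum_{n>n_0}\frac{\beta_n^2}{a_n^2}.
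\]
Then $\sum_jG_j=I$, and $\Sigma\to0$ as $n_0\to\infty$.

\subsection{Neural Network Controller and Quadratic Constraints}

The feedback is $u=\pol(Z)$, where $\pol$ is a feedforward $\tanh$ network with
$\pol(0)=0$. It is globally Lipschitz. Let
$\mathcal Z=\{Z:|S_i^\top Z|\le\bar s_i,\ i=1,\dots,n_z\}$ with $\bar s_i>0$.

We use the loop transformation of \citet{YSJA} and \citet{BFPA}. Measure the
input $\nu_i$ and the output of each neuron from their values at $Z=0$. Choose a
sector $[\alpha_i-\epsilon_i,\alpha_i+\epsilon_i]$, with $\epsilon_i>0$, that is
valid for this neuron whenever $Z\in\mathcal Z$. Write its output as
$\alpha_i\nu_i+\epsilon_ix_{\phi,i}$. Then $x_\phi$ is a continuous function of $Z$.
Substitution layer by layer gives matrices $R_u$ and $R_\nu$ such that, with
$\zeta=(Z,x_\phi)$,
\begin{equation}\label{eq:qc}
u=R_u\zeta,\qquad \nu=R_\nu\zeta,\qquad
|x_{\phi,i}|\le|\nu_i|\ \text{ if }Z\in\mathcal Z.
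\end{equation}
Let $E\zeta=Z$ and $E_\phi\zeta=x_\phi$. For symmetric $P$ and diagonal $\Theta$, put
\[
\mathcal M_0=\He\big(E^\top P((A+\delta I)E+BR_u)\big)
+R_\nu^\top\Theta R_\nu-E_\phi^\top\Theta E_\phi .
\]
The main inequality of \citet{BFPA} requires the sum of $\mathcal M_0$ and a
positive multiple of $R_u^\top R_u$ to be negative definite.

\section{Stability Analysis of the Infinite-Dimensional Closed-Loop System}
\label{sec:stab}

\begin{theorem}\label{thm:cert}
Let $p\in C^1$ and $k\ge0$, and suppose that $a:=a_{n_0+1}$ satisfies $a>0$ and
$a\ge4k$. Assume that there are $P\succ0$, a diagonal $\Theta\succ0$, and scalars
$\mu,\gamma_j>0$ such that
\begin{equation}\label{eq:lmi}
\mathcal M:=\mathcal M_0+\mu\Sigma R_u^\top R_u+E^\top\Omega E\prec0,\qquad
\begin{bmatrix}\bar s_i^2&S_i^\top\\S_i&P\end{bmatrix}\succeq0\quad(i\le n_z),
\end{equation}
where
\[
\Omega=\sum_j\Big(\gamma_jG_j+\frac{k^2}{\gamma_j}PG_jP\Big)
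+4k^2\Big(\frac{P^2}\mu+\frac\mu{a^2}I\Big).
\]
Define
\[
V(z)=Z^\top PZ+\mu\sum_{n>n_0}\frac{z_n^2}{a_n},\qquad
\mathcal E=\{z\in\Hm:V(z)\le1\}.
\]
Then there is $M>0$ such that the following hold for every $f\in\mathcal F_k$.
\begin{enumerate}
\item[(i)] The set $\mathcal E$ is positively invariant. For $z_0\in\mathcal E$,
one has $Z(t)\in\mathcal Z$ and $V(z(t))\le e^{-2\delta t}V(z_0)$.
\item[(ii)] For $z_0\in\mathcal E\cap Y$, where $Y$ is $L^2(0,1)$ or
$L^\infty(0,1)$,
\[
\|z(t)\|_Y\le Me^{-\delta t}\|z_0\|_Y,\qquad t\ge0.
\]
For every $z_0\in\mathcal E$ and $t\ge1$, one has
$\|z(t)\|_{L^\infty}\le Me^{-\delta t}\|z_0\|_{-1/2}$.
\end{enumerate}
If $k=0$, suitable $\mu$ and $\gamma_j$ with $\mathcal M\prec0$ exist exactly when
$\mathcal M_0\prec0$. In that case (i) and (ii) also hold with $\mathcal E$ replaced
by the cylinder $\{z\in\Hm:Z^\top PZ\le1\}$.
\end{theorem}

\begin{proof}
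Along a solution write $f=\sigma z$ with $|\sigma(t,x)|\le k$. Let
$\psi^+=\Phi^\top PZ$ and $\psi^-=\mu\sum_{n>n_0}z_n\Phi_n/a_n$. By
\eqref{eq:modes}, for almost every $t$,
\[
\dot V+2\delta V=2Z^\top P((A+\delta I)Z+Bu)-2\mu\|z^-\|^2
+2\mu u\sum_{n>n_0}\frac{\beta_nz_n}{a_n}+2\langle\psi^++\psi^-,\sigma z\rangle .
\]
Termwise differentiation is valid because the series converge in
$L^1_{\rm loc}$. Young's inequality, applied on each cell separately in the second
line, gives
\begin{align*}
2\mu u\sum_{n>n_0}\beta_nz_n/a_n&\le\mu\|z^-\|^2+\mu\Sigma u^2,\\
2\langle\psi^+,\sigma z^+\rangle&\le
\sum_jZ^\top\big(\gamma_jG_j+k^2\gamma_j^{-1}PG_jP\big)Z,\\
2\langle\psi^+,\sigma z^-\rangle&\le\tfrac\mu4\|z^-\|^2+4k^2\mu^{-1}|PZ|^2,\\
2\langle\psi^-,\sigma z\rangle&\le\tfrac\mu4\|z^-\|^2
+4k^2\mu a^{-2}\big(|Z|^2+\|z^-\|^2\big).
\end{align*}
Since $4k^2/a^2\le1/4$, we obtain
\[
\dot V+2\delta V\le\zeta^\top\mathcal M\zeta-\chi(Z)-\tfrac\mu4\|z^-\|^2,\qquad
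\chi(Z)=\nu^\top\Theta\nu-x_\phi^\top\Theta x_\phi .
\]

Choose $\eta\in(0,\mu/4]$ with $\mathcal M\preceq-2\eta I$. By \eqref{eq:qc}, the
continuous function $\chi(Z)+\eta|Z|^2$ is positive on $\mathcal Z\setminus\{0\}$
and zero at the interior point $0$. It is therefore nonnegative on an open set
$\mathcal O\supset\mathcal Z$. Hence
\begin{equation}\label{eq:diss}
\dot V+2\delta V\le-\eta\|z\|^2\qquad\text{whenever }Z\in\mathcal O.
\end{equation}
The second condition in \eqref{eq:lmi} gives $\{Z^\top PZ\le1\}\subset\mathcal Z$. By
compactness, \eqref{eq:diss} holds on $\{V\le1+\varepsilon\}$ for some
$\varepsilon>0$. Continuity of $V(z(t))$ now proves (i).

Integration of \eqref{eq:diss} gives
$\int_0^\infty e^{2\delta t}\|z\|^2dt\le C\|z_0\|_{-1/2}^2$, and (i) gives
$|u(t)|\le Ce^{-\delta t}\|z_0\|_{-1/2}$. With $t_1=\max(t-1,0)$, write
\[
z(t)=e^{-(t-t_1)\mathcal A}z(t_1)+z^{\rm b}+z^{\rm r}.
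\]
Here $z^{\rm b}$ and $z^{\rm r}$ are the responses of the pure diffusion equation
on $(t_1,t)$ to $u$ and to $q_cz+f$. The maximum principle and the energy estimate
give
\[
\|z^{\rm b}\|_{L^\infty}\le\sup_{(t_1,t)}|u|,\qquad
\|z^{\rm r}\|_{L^\infty}^2\le C\|\mathcal A^{1/2}z^{\rm r}\|^2\le C\int_{t_1}^t\|z\|^2.
\]
The semigroup is contractive in $L^2$ and $L^\infty$, and $e^{-\mathcal A}$ maps
$\Hm$ boundedly into $L^\infty$. This proves (ii), with constants independent of
$f$.

If $k=0$, then $\mathcal M\succeq\mathcal M_0$, and $\mathcal M\to\mathcal M_0$ as
$\mu,\gamma_j\to0$. Moreover, $Z(t)$ does not depend on $z_0^-$. Applying (i) to
$z_0^+$ shows that the cylinder is invariant. Thus \eqref{eq:diss} holds for all
time, and the estimates follow as before.
\end{proof}

\begin{remark}
For a fixed network, Schur complements in $\gamma_j$ and $\mu$ turn
\eqref{eq:lmi} into an LMI in $(P,\Theta,\mu,\gamma_j)$. Every pair $(P,\Theta)$
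admitted by \citet[Theorem~1]{BFPA} satisfies $\mathcal M_0\prec0$, and the region
certified there lies inside the cylinder above.
\end{remark}

\section{Feasibility of the Certificate}\label{sec:feas}

From now on $p\in C^2$, and constants do not depend on $q$ unless this is
indicated. A change of time unit multiplies $p,q_c,\delta,k$ by $L^2$ and makes
$L=1$. It preserves \eqref{eq:lmi} if $\Theta,\mu,\gamma_j$ are also multiplied by
$L^2$. We therefore take $L=1$ in all remaining proofs and lemmas.

The first step is to find a weighted norm in which every initial state can be
stabilized with a small transient. Write $\|v\|_w^2=\int_0^1w|v|^2$.

\begin{lemma}\label{lem:weight}
Let $\bar c>c_*$ and $\Gamma=e^{\bar c\sqrt q}/3$. For all large $q$ there are a
positive step function $w$ with $O(\sqrt q)$ steps and a constant $C_q$ with the
following property. For every $v_0\in L^2(0,1)$ there is an input with
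$\|u\|_{L^2(0,\infty)}\le C_q\|v_0\|$ for which the solution of
\[
v_t=(pv_x)_x+(q+1)v,\qquad v_x(t,0)=0,\quad v(t,1)=u(t),\quad v(0)=v_0
\]
satisfies $\int_0^\infty\|v\|_w^2\,dt\le\Gamma^2\|v_0\|_w^2$.
\end{lemma}

\begin{proof}
We first take $p\equiv1$. Put $Q=q+1$, $\kappa=\sqrt{s-Q}$ and $r=\re\kappa$. For
$\re s>0$ one has
\begin{equation}\label{eq:sr}
|s|\le2Q+2r^2.
\end{equation}

\textbf{Step 1 (The weight).}
By Lemma~\ref{lem:cstar}, choose $m\in\mathcal C$ and $g,\eta>0$ with
$\cP m\le m+g$ and $g+\eta<\bar c$. Define
\[
m_Q(r)=\sqrt Q\,m(r/\sqrt Q),\qquad h(x)=\sup_{r\ge0}\,(rx-m_Q(r)),\quad x\in[0,1].
\]
The function $h/\sqrt Q$ does not depend on $Q$. It is finite, nondecreasing,
convex and lower semicontinuous, hence continuous. By compactness, finitely many
of the affine functions in the supremum approximate it within $\eta$. Thus there
is a step function $0\le\rho(y)\le C\sqrt Q$ such that
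\begin{equation}\label{eq:legendre}
rx\le h(x)+m_Q(r),\qquad \rho(y)y\ge h(y)+m_Q(\rho(y))-\eta\sqrt Q .
\end{equation}
In particular,
\begin{equation}\label{eq:tangent}
\rho(y)(x-y)\le h(x)-h(y)+\eta\sqrt Q .
\end{equation}
Let $H$ be holomorphic in $\re s>0$ with $\log|H(s)|=\sqrt Q\,U_m(s/Q)$. By
\eqref{eq:sandwich},
\begin{equation}\label{eq:outer}
m_Q(r)\le\log|H(s)|\le m_Q(r)+g\sqrt Q .
\end{equation}

\textbf{Step 2 (A holomorphic Green function).}
Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on
$[2,\infty)$. Put $\chi_y=\chi(r-\rho(y))$ and $d_y(s)=\chi_ye^{-\kappa y}/\kappa$.
The function $d_y$ is smooth, since it vanishes near the branch cut of $\kappa$.

Its derivative $\bar\partial d_y$ is supported where $1\le r-\rho(y)\le2$. On this
part of the right half-plane, $|s|\le CQ$ by \eqref{eq:sr}. By
\eqref{eq:legendre}, \eqref{eq:outer} and the Lipschitz property of $m_Q$,
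\[
|H\bar\partial d_y|\le Ce^{(g+\eta)\sqrt Q-h(y)} .
\]
Define, with integration against area measure,
\[
e_y(s)=\frac1{\pi H(s)}\int_{\re s'>0}\frac{H(s')\,\bar\partial d_y(s')}{s-s'}\,d^2s'.
\]
Then $d_y-e_y$ is holomorphic in $\re s>0$, and
\begin{equation}\label{eq:corr}
|e_y(s)|\le\frac{CQ^2}{Q+|s|}\,e^{(g+\eta)\sqrt Q-h(y)-m_Q(r)}.
\end{equation}
The kernel
\[
\mathcal G(s,x,y)=(d_y-e_y)\cosh\kappa x-\mathbf 1_{x>y}\frac{\sinh\kappa(x-y)}\kappa
\]
is holomorphic in $\re s>0$. The function
$\hat v(s,x)=\int_0^1\mathcal G(s,x,y)v_0(y)\,dy$ solves
$(s-Q)\hat v-\hat v_{xx}=v_0$ with $\hat v_x(s,0)=0$.

\textbf{Step 3 (Weighted bounds).}
Rewrite the kernel as
\[
\mathcal G=\chi_y\frac{e^{-\kappa|x-y|}+e^{-\kappa(x+y)}}{2\kappa}
-(1-\chi_y)\mathbf 1_{x>y}\frac{\sinh\kappa(x-y)}\kappa-e_y\cosh\kappa x .
\]
Multiply by $e^{h(y)-h(x)-\eta\sqrt Q}$. By \eqref{eq:tangent},
\eqref{eq:legendre} and \eqref{eq:corr}, the three terms are then bounded by
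\[
\mathbf 1_{r\ge\rho(y)+1}\frac{e^{-(r-\rho(y))|x-y|}}{r},\qquad
e^2\mathbf 1_{r\le\rho(y)+2},\qquad \frac{CQ^2e^{g\sqrt Q}}{Q+|s|}.
\]
If $r\ge2\sup\rho+3\sqrt Q$, the second bound vanishes and the first defines an
operator on $L^2$ of norm at most $4/r^2$. Otherwise $|s|\le CQ$ and both are
bounded by a constant. With $w=e^{-2h}$, it follows that
\[
\|\hat v(s)\|_w\le\frac{CQ^2e^{(g+\eta)\sqrt Q}}{Q+|s|}\|v_0\|_w .
\]
At $x=1$, the same bounds and the Cauchy--Schwarz inequality give
$|\hat v(s,1)|\le C_q(1+|s|)^{-3/4}\|v_0\|$.

By the Paley--Wiener theorem, $\hat v$ and $\hat v(\cdot,1)$ are Laplace transforms
of square-integrable functions $v$ and $u$, and we may take their real parts.
Testing the equation for $\hat v$ against $\Phi_n$ shows that they satisfy the
modal equations with initial state $v_0$. The required estimate holds with
$CQ^2e^{(g+\eta)\sqrt Q}$ in place of $\Gamma$.

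\textbf{Step 4 (Variable diffusion).}
For general $p$, apply this construction to $\mathcal T^{-1}v_0$ and map $\hat v$ by
$\mathcal T$. By \eqref{eq:transm}, the new boundary value satisfies a bound of
the same form. Since $e^{h(y)-h(x)}\le1$ for $y\le x$, a Volterra operator with
bounded kernel is bounded in the weighted norm uniformly in $Q$. This applies to
$\mathcal T$ and $\mathcal T^{-1}$. The estimate therefore holds for
$w=e^{-2h\circ X}$ with a different $C$.

Finally, the monotone function $h\circ X$ has variation $O(\sqrt Q)$. Replacing it
by a step function within distance $1$ takes $O(\sqrt Q)$ steps and changes only
$C$. For large $q$, $CQ^2e^{(g+\eta)\sqrt Q}\le\Gamma$.
\end{proof}

\begin{theorem}\label{thm:feas}
Let $p\in C^2$ and $\bar c>c_*$. For every sufficiently large $q$ and
$k=e^{-\bar cL\sqrt q}$, there is a partition with $O(\sqrt q)$ cells with the
following property. For all sufficiently large $n_0$, the hypotheses of
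Theorem~\ref{thm:cert} hold for some box $\mathcal Z$ and some network with one
hidden neuron. These can be chosen so that $\mathcal E$ contains any given bounded
subset of $\Hm$.
\end{theorem}

\begin{proof}
Feasibility is preserved when $k$ decreases, so the constant factor from the
change of time unit can be absorbed in $\bar c$. Take $w$, $\Gamma$ and $C_q$ from
Lemma~\ref{lem:weight}, so that $k\Gamma=1/3$. Let $w=w_j$ on $I_j$, and set
\[
\underline w=\min_jw_j,\quad \bar w=\max_jw_j,\quad
G=\sum_jw_jG_j,\quad \hat G=\sum_jw_j^{-1}G_j .
\]
Fix $\varepsilon>0$ with $\varepsilon C_q^2\le\Gamma^2\underline w$.

\textbf{Step 1 (A Riccati equation).}
When $a_n>1$, the modes of the solution in Lemma~\ref{lem:weight} satisfy
\[
\|v_n\|_{L^2(0,\infty)}\le\frac{|\langle v_0,\Phi_n\rangle|}{\sqrt{2(a_n-1)}}
+\frac{|\beta_n|}{a_n-1}\|u\|_{L^2(0,\infty)}.
\]
Thus $\int_0^\infty\|v^-\|^2\le o(1)\|v_0\|^2$ as $n_0\to\infty$, uniformly in $v_0$.
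For large $n_0$,
\begin{equation}\label{eq:lq}
\int_0^\infty\big(\|v^+\|_w^2+\varepsilon u^2\big)\,dt\le4\Gamma^2\|v_0\|_w^2 .
\end{equation}
The pair $(A,B)$ is controllable and $G\succ0$. Hence the minimum of this cost over
inputs to the retained system is $Z_0^\top PZ_0$, where $Z_0=\int_0^1v_0\Phi$ and
$P\succ0$ solves the associated algebraic Riccati equation. With
$K=-B^\top P/\varepsilon$, that equation reads
\begin{equation}\label{eq:are}
\He\big(P(A+\delta I+BK)\big)=-2P-G-\varepsilon K^\top K .
\end{equation}
For any $Z$, choose $v_0=w^{-1}\Phi^\top PZ$. By \eqref{eq:lq},
\[
Z^\top P\hat GPZ=\|v_0\|_w^2=Z^\top PZ_0\le(Z^\top PZ)^{1/2}\,2\Gamma\|v_0\|_w .
\]
Therefore $P\hat GP\preceq4\Gamma^2P$, and so $P^2\preceq4\Gamma^2\bar wP$.

\textbf{Step 2 (The multipliers).}
Set $\gamma_j=w_j/2$ and $\mu=2\bar w$. Then
$\Omega\preceq\frac12G+\frac{16}9P+4k^2\mu a^{-2}I$. For large $n_0$ we have
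$a\ge4k$, $\mu\Sigma\le\varepsilon$ and $4k^2\mu a^{-2}\le\underline w/2$. By
\eqref{eq:are},
\[
\mathcal M_{\rm lin}:=\He\big(P(A+\delta I+BK)\big)+\mu\Sigma K^\top K+\Omega
\preceq-\tfrac29P .
\]

\textbf{Step 3 (The network).}
For fixed $K$, the last inequality is homogeneous in $(P,\mu,\gamma_j)$. Scale
these variables so that $\mathcal E$ contains the given bounded set. Choose a box
$\mathcal Z\supset\{Z^\top PZ\le1\}$, and let $\pol(Z)=\bar u\tanh(KZ/\bar u)$.

Given $\epsilon\in(0,1/2)$, the sector $[1-2\epsilon,1]$ is valid on $\mathcal Z$
when $\bar u$ is large. Put $\Theta=\epsilon\bar u^2$ and $y=\bar ux_\phi$. Then
$R_u\zeta=(1-\epsilon)KZ+\epsilon y$ and
\[
\zeta^\top\mathcal M\zeta\le Z^\top\mathcal M_{\rm lin}Z-\epsilon y^2
+C'\big(\epsilon|Z|^2+\epsilon|Z||y|+\epsilon^2y^2\big),
\]
where $C'$ is independent of $\epsilon$ and $\bar u$. The right-hand side is
negative definite for small $\epsilon$.
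\end{proof}

\begin{remark}
The choice $m(r)=\sqrt{1+r^2}$ gives the explicit weight
$w(x)=\exp\big(2\sqrt{(q+1)(L^2-X(x)^2)}\big)$. By \eqref{eq:ident}, it already
achieves every exponent $\bar c>\sqrt2-1$.
\end{remark}

We now compare this margin with unweighted criteria. By these we mean criteria
that regard $f$ as an external signal and require its gain to $z$, in the norm of
$L^2(0,1)$, to be at most $1/k$. Examples are the small-gain theorem and any
inequality
\[
\dot V+2\delta V\le\gamma(\|f\|^2-k^2\|z\|^2)
\]
with $V\ge0$, $V(0)=0$ and one constant multiplier $\gamma>0$. The next statement
quantifies the obstruction to gain assignment observed by \citet{KK}.

\begin{proposition}\label{prop:unweighted}
Let $p\in C^2$, let $q$ be large, and let $Y$ be $L^2(0,\infty;L^2)$ or
$L^\infty(0,\infty;L^2)$. There is a nonzero forcing $f=f(t)$, bounded and compactly
supported, such that for every $u\in L^2_{\rm loc}$ the solution of \eqref{eq:pde}
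with $z_0=0$ satisfies
\[
\|e^{\delta t}z\|_Y\ge q^{-C}e^{c_0L\sqrt q}\,\|e^{\delta t}f\|_Y .
\]
Hence an unweighted criterion can certify only $k\le q^Ce^{-c_0L\sqrt q}$.
\end{proposition}

\begin{proof}
Take $e^{\delta t}f=\mathbf 1_{[0,1]}(t)$. Put $v=e^{\delta t}z$ and $\Gamma=\|v\|_Y$,
which we may assume finite. Let $\hat v$ and $\hat f$ be the integrals of $v$ and
$\mathbf 1_{[0,1]}$ against $e^{-(s+1)t}$. Put $Q=q-1$ and $\kappa=\sqrt{s-Q}$.

The function $\hat f-\kappa^2\hat v$ solves the differential equation defining
$\varphi$ and has zero derivative at $x=0$. It therefore equals
$R(s)\varphi(\cdot,\kappa)$, where $R$ is holomorphic and
$R(Q)=\hat f(Q)\ge1/(2q)$. For $\re s\ge0$,
\[
|R(s)|\,\|\varphi(\cdot,\kappa)\|\le1+|\kappa|^2\Gamma .
\]
By \eqref{eq:upper} near $x=0$, we have $\|\varphi\|\ge c(1+|\kappa|)^{-1/2}$, so $R$
is polynomially bounded. On the imaginary axis, Lemma~\ref{lem:lower} near $x=1$
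gives $\|\varphi\|\ge cr|\kappa|^{-3/2}e^r$. Now \eqref{eq:poisson} and
\eqref{eq:kappa} with $s_0=Q$ give $\log(1+\Gamma)\ge b_1\sqrt Q-C\log q$.
\end{proof}

\section{Optimality among Causal Controllers}\label{sec:opt}

\begin{definition}\label{def:tol}
The level $k$ is \emph{tolerable} if there are a nonzero constant initial state
$z_0$ and a map $f\mapsto u_f$ from $\mathcal F_k$ to $L^2_{\rm loc}([0,\infty))$ such
that:
\begin{enumerate}
\item[(a)] if $f$ and $f'$ agree for $t\le t_0$, then $u_f=u_{f'}$ on $(0,t_0)$;
\item[(b)] the solutions $z_f$ of \eqref{eq:pde} satisfy
$\sup_f\operatorname*{ess\,sup}_{t>0}e^{\delta t}\|z_f(t)\|<\infty$.
\end{enumerate}
The supremum of the tolerable levels is denoted by $k_{\rm all}(q)$.
\end{definition}

Every deterministic causal controller with a well-posed closed loop satisfies
(a). It may be nonlinear, dynamic or adaptive, and it may use the whole past of
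$z$ and of $f$. The substitution $z\mapsto e^{\delta t}z/z_0$ maps $\mathcal F_k$
onto itself, so $k_{\rm all}$ depends on $q_c$ and $\delta$ only through $q$.

The idea is to extract a spatial weight from an arbitrary controller. The weight
comes from the envelope of all its trajectories. Where this envelope is large,
an admissible $f$ can inject a prescribed signal, and the response must again
fit under the envelope.

\subsection{The Envelope of the Closed-Loop Trajectories}

Let $q$ be large and let $k\in(0,1]$ be tolerable. After the substitution above,
$z_0=1$, the trajectories are uniformly bounded in $L^2$, and
\[
\cL z_f=f(t,x,z_f),\qquad \cL=\partial_t-\partial_xp\,\partial_x-q .
\]
Extend $p$, $X$, $\varphi$ and $z_f$ evenly to $(-1,1)$. The extension of $p$ is
Lipschitz. Set $z_f=1$ for $t<0$, and put
\[
\underline p=\min(1,\min p),\qquad \ell_0=\sqrt{\underline p/q}.
\]

We use the following standard interior estimates \citep[Chapters~III and~IV]{LSU}.
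Let $D_\ell=\{|t-t_0|<\ell^2,\ |x-x_0|<\ell\}\subset\R\times(-1,1)$. If
$|v_t-(pv_x)_x|\le2\ell^{-2}|v|$ in $D_\ell$, then in $D_{\ell/2}$
\begin{equation}\label{eq:interior}
|v|\le C\ell^{-3/2}\|v\|_{L^2(D_\ell)},\qquad
|v(t,x)-v(t',x')|\le C\,\frac{|x-x'|+|t-t'|^{1/2}}\ell\,\sup_{D_\ell}|v| .
\end{equation}
These estimates apply to every $z_f$, for all $t_0\in\R$ and $\ell\le\ell_0$.
Consequently,
\[
N(x)=\sup_f\,\sup_{t\ge0}|z_f(t,x)|
\]
is finite, continuous and even on $(-1,1)$, and $N\ge1$. No constant below
depends on $N$ or on the controller.

For a source $F$ supported in $t\ge0$, let $F^{\rm e}$ be its even part in $x$.
Define $\cost(F)$ as the infimum of the numbers $\Gamma$ for which there is a
function $v$, even in $x$ and zero for $t<0$, such that
\[
\cL v=F^{\rm e}\ \text{ in }\mathcal D'(\R\times(-1,1)),\qquad |v(t,x)|\le\Gamma N(x).
\]
The cost is absolutely homogeneous and countably subadditive. It does not
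increase when $F$ is delayed.

\begin{lemma}\label{lem:branch}
There is $\theta\in(0,1/2)$, depending only on $p$, with the following property.
Suppose that $\ell_1\le\ell_0$ and that $N\le16N(x_1)$ on
$[x_1-\ell_1,x_1+\ell_1]\subset(-1,1)$. If $|F|\le1$ and $F$ is supported in
$\{0\le t\le\theta^2\ell_1^2,\ |x-x_1|\le\theta\ell_1\}$, then
$\cost(F)\le4/(kN(x_1))$.
\end{lemma}

\begin{proof}
Choose $f$ and $t_0\ge0$ with $|z_f(t_0,x_1)|\ge\frac34N(x_1)$. Let $f'$ and $f''$
agree with $f$ for $t\le t_0$. For $t>t_0$ set
\[
f'(t,x,z)=k\min\{|z|,N(x_1)/2\}\,F^{\rm e}(t-t_0,x),\qquad f''=0 .
\]
Both belong to $\mathcal F_k$. By causality, $z_{f'}=z_{f''}=z_f$ up to time $t_0$.

For $|x-x_1|\le\ell_1$ we have $|z_{f'}|\le16N(x_1)$ at all times. If $\theta$ is
small, \eqref{eq:interior} and evenness show that $|z_{f'}|\ge N(x_1)/2$ on the
support of $F^{\rm e}(\cdot-t_0,\cdot)$. Hence
\[
v(t,x)=\frac2{kN(x_1)}\,(z_{f'}-z_{f''})(t_0+t,x)
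\]
vanishes for $t<0$, solves $\cL v=F^{\rm e}$, and satisfies
$|v|\le4N/(kN(x_1))$.
\end{proof}

The hypothesis $N\le16N(x_1)$ may hold only on very short intervals. The next
lemma replaces it by a lower bound on $N$. We write $\delta_{t=0}$ for the Dirac
mass in time.

\begin{lemma}\label{lem:impulse}
Suppose that $\ell\le\ell_0$ and that $N\ge N_0>0$ on
$I=[x_0-\ell,x_0+\ell]\subset(-1,1)$. If $|v_0|\le1$ and $v_0$ is supported in
$|x-x_0|\le\ell/4$, then
\[
\cost(\delta_{t=0}\,v_0)\le\frac C{kN_0\ell^2}.
\]
\end{lemma}

\begin{proof}
Let $J_\pm=x_0\pm(\ell/2,3\ell/4)$. Choose $x_\pm\in J_\pm$ maximizing
$\operatorname{dist}(x,\partial J_\pm)^4N(x)$, and put
$\ell_\pm=\frac12\operatorname{dist}(x_\pm,\partial J_\pm)$. Maximality gives
\begin{equation}\label{eq:pick}
N\le16N(x_\pm)\ \text{ on }\{|x-x_\pm|\le\ell_\pm\},\qquad
\ell_\pm^4N(x_\pm)\ge(\ell/16)^4N_0 .
\end{equation}

Let $v$ solve $\cL v=0$ on $I$ with zero Dirichlet data and $v(0)=v_0$. Extend it by
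zero to $t<0$. The first Dirichlet eigenvalue on $I$ is at least
$2\underline p/\ell^2\ge2q$. The maximum principle for $t\le\ell^2$, and the
eigenfunction expansion afterwards, give $|v|\le Ce^{-ct/\ell^2}$. Since $v_0$
vanishes within distance $\ell/4$ of $J_\pm$, estimate \eqref{eq:interior} gives
$|v_x|\le C\ell^{-1}e^{-ct/\ell^2}$ on $J_\pm$.

Choose a smooth cutoff $\chi(x)$ that equals $1$ between the two intervals
$\{|x-x_\pm|\le\theta\ell_\pm\}$ and $0$ beyond them. On these intervals we may
require $|\chi^{(j)}|\le C\ell_\pm^{-j}$ for $j\le2$. Then
\[
\delta_{t=0}\,v_0=\cL(\chi v)+F_++F_-,\qquad |F_\pm|\le C\ell_\pm^{-2}e^{-ct/\ell^2},
\]
where $F_\pm$ is the restriction of $2p\chi'v_x+(p\chi')'v$ to the corresponding
interval.

Cut $F_\pm$ into time slices of length $\theta^2\ell_\pm^2$. By
Lemma~\ref{lem:branch} and \eqref{eq:pick},
\[
\cost(F_\pm)\le\frac C{kN(x_\pm)\ell_\pm^2}\sum_{i\ge0}e^{-ci\theta^2\ell_\pm^2/\ell^2}
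\le\frac{C\ell^2}{kN(x_\pm)\ell_\pm^4}\le\frac C{kN_0\ell^2}.
\]
Finally, $|\chi v|\le CN/N_0$, so $\cost(\cL(\chi v))\le C/N_0$. Since
$k\ell^2\le1$, the lemma follows.
\end{proof}

\subsection{The Sharp Exponent}

\begin{theorem}\label{thm:limit}
Let $p\in C^2$. There are $C$ and $q_0$, depending only on $p$, such that
\[
k_{\rm all}(q)\le Cq^3e^{-c_*L\sqrt q}\qquad\text{for all }q\ge q_0 .
\]
\end{theorem}

\begin{proof}
Every level below a tolerable one is tolerable, and the claimed bound is less
than $1$ for large $q$. It thus suffices to bound a tolerable $k\in(0,1]$. Put
$Q=q-1$ and $b=1-2\ell_0$. For $x\in[0,b]$ and $r\in\R$, define
\[
\underline N(x)=\max_{0\le\ell\le\ell_0}\ \ell^3\min_{|x'-x|\le\ell}N(x'),\qquad
m(r)=\sup_{x\in[0,b]}\big(\sqrt Q\,|r|X(x)-\log\underline N(x)\big).
\]
The function $\underline N$ is bounded and at least $\ell_0^3$, so $m$ is finite
and Lipschitz. Fix $r_0\ge0$, and set $\kappa_0=\sqrt Q\,r_0$ and
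$s_0=Q+\kappa_0^2$. By definition,
\begin{equation}\label{eq:dom}
e^{\kappa_0X(x)}\le e^{m(r_0)}\underline N(x),\qquad x\in[0,b].
\end{equation}

\textbf{Step 1 (Injection of a growing profile).}
Let $\ell_x>0$ attain the maximum defining $\underline N(x)$. Cover $[0,b]$ by the
open intervals with center $x$ and radius $\ell_x/(4+4\kappa_0)$. A minimal finite
subcover covers each point at most twice. Its centers therefore satisfy
$\sum\ell_x\le C(1+\kappa_0)$.

Split $\varphi(\cdot,\kappa_0)\mathbf 1_{[0,b]}$ into pieces supported in these
intervals. By \eqref{eq:upper} and \eqref{eq:dom}, the piece with center $x$ is
bounded by $Ce^{m(r_0)}\underline N(x)$. Apply Lemma~\ref{lem:impulse} with
$\ell=\ell_x$ and $N_0=\underline N(x)/\ell_x^3$. The cost of that piece, as an
impulse at $t=0$, is at most $Ce^{m(r_0)}\ell_x/k$. Summing, we obtain an even
function $v$, zero for $t<0$, with
\begin{equation}\label{eq:resp}
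\cL v=\delta_{t=0}\,\varphi(\cdot,\kappa_0)\mathbf 1_{[-b,b]},\qquad
|v|\le C(1+\kappa_0)k^{-1}e^{m(r_0)}N .
\end{equation}

\textbf{Step 2 (An interpolation condition).}
Let $\hat v(s,\cdot)=\int_0^\infty e^{-(s+1)t}v\,dt$ and $\kappa=\sqrt{s-Q}$. Then
\[
\kappa^2\hat v-(p\hat v')'=\varphi(\cdot,\kappa_0)\mathbf 1_{[-b,b]} .
\]
Thus $\hat v$ is holomorphic for $\re s>-1$ with values in $H^2_{\rm loc}(-1,1)$. It
is even in $x$, and for $\re s\ge0$ it obeys the bound in \eqref{eq:resp}. Define
\[
R(s)=1-(s-s_0)\hat v(s,0),\qquad
\Psi(s,x)=R(s)\varphi(x,\kappa)+(s-s_0)\hat v(s,x).
\]
Then $R(s_0)=1$, and $R$ grows at most linearly on $\re s\ge0$. Moreover,
\[
\kappa^2\Psi-(p\Psi')'=(s-s_0)\varphi(\cdot,\kappa_0)\mathbf 1_{[-b,b]},\qquad
\Psi(s,0)=1,\quad\Psi'(s,0)=0 .
\]
By uniqueness, $\Psi=\varphi(\cdot,\kappa_0)$ on $[-b,b]$.

Put $\Lambda=\ell_0^{-1}+\kappa_0+|\kappa|$. Beyond $b$, the function $\Psi$ solves the
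homogeneous equation, and \eqref{eq:upper} bounds its Cauchy data at $b$.
Gronwall's inequality for $|\Psi|+|p\Psi'|/\Lambda$ therefore gives
\begin{equation}\label{eq:psi}
|\Psi(s,x')|\le Ce^{\kappa_0X(x)}\qquad\text{if }x\in[0,b],\ |x'-x|\le1/\Lambda .
\end{equation}

\textbf{Step 3 (A Poisson inequality for the envelope).}
Let $s=is_0y$ with $y\ne0$, and let $r=\re\kappa$. Given $x\in[0,b]$, the
definition of $\underline N$ provides $x'$ with $|x'-x|\le1/\Lambda$ and
$N(x')\le\Lambda^3\underline N(x)$. Note that $|s-s_0|\le\Lambda^2$. Evaluate $\Psi$
at $x'$, and use Lemma~\ref{lem:lower} together with
\eqref{eq:dom}--\eqref{eq:psi}. This gives
\[
c\,\frac r{|\kappa|}\,e^{rX(x)}|R(s)|\le|\Psi(s,x')|+\Lambda^2|\hat v(s,x')|
\le C\Lambda^6k^{-1}e^{m(r_0)}\underline N(x).
\]
Divide by $\underline N(x)$ and take the supremum over $x$:
\[
\log|R(s)|\le m(r_0)-m(r/\sqrt Q)+\log(1/k)+6\log\Lambda+\log(|\kappa|/r)+C .
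\]
By \eqref{eq:kappa}, $\Lambda^2\le Cs_0(1+|y|)$ and $|\kappa|/r\le2(1+1/|y|)$. Insert
these bounds in \eqref{eq:poisson}. Since $R(s_0)=1$ and $s_0=Q(1+r_0^2)$, we find
\begin{equation}\label{eq:key}
(\cP m)(r_0)\le m(r_0)+\log(1/k)+3\log Q+3\log(1+r_0^2)+C .
\end{equation}
The constant does not depend on $r_0$.

\textbf{Step 4 (Iteration).}
Apply $\cP^j$ to \eqref{eq:key}, evaluate at $0$, and sum over $j<J$. By
\eqref{eq:logmoment},
\[
(\cP^Jm)(0)\le m(0)+J\big(\log(1/k)+3\log Q+C\big).
\]
On the other hand, $m(r)\ge\sqrt Q\,X(b)|r|-\log\underline N(b)$, so
\[
(\cP^Jm)(0)\ge\sqrt Q\,X(b)\,b_J-\log\underline N(b).
\]
Divide by $J$ and let $J\to\infty$. The terms $m(0)$ and $\log\underline N(b)$, which
depend on the controller, disappear. What remains is
\[
c_*\sqrt Q\,X(b)\le\log(1/k)+3\log Q+C .
\]
Since $\sqrt Q\,X(b)\ge\sqrt q-C$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:sharp}
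Let $p\in C^2$. Let $k_{\rm LMI}(q)$ be the supremum of the levels $k$ for which the
hypotheses of Theorem~\ref{thm:cert} hold for some truncation order, partition,
network and set $\mathcal Z$. Then
\[
\lim_{q\to\infty}\frac{-\log k_{\rm LMI}(q)}{L\sqrt q}
=\lim_{q\to\infty}\frac{-\log k_{\rm all}(q)}{L\sqrt q}=c_* .
\]
Moreover, $k_{\rm all}(q)<\infty$ for every $q$. For fixed $q_c$ and $k>0$, the rates
$\delta$ at which $k$ is tolerable are bounded above, and their supremum is
asymptotic to $\big(\log(1/k)/(c_*L)\big)^2$ as $k\to0$.
\end{corollary}

\begin{proof}
The set $\mathcal E$ contains all small constant states, so
Theorem~\ref{thm:cert}(ii) gives $k_{\rm LMI}\le k_{\rm all}$. The limits and the
statements about $\delta$ follow from Theorems~\ref{thm:feas}
and~\ref{thm:limit}. If $f\in\mathcal F_k$, then
$f+(q_0-q)z\in\mathcal F_{k+|q_0-q|}$. Hence
$k_{\rm all}(q)\le k_{\rm all}(q_0)+|q_0-q|<\infty$.
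\end{proof}

\section{Conclusion}\label{sec:concl}

Spatial multipliers extend the certificate for neural boundary control to plants
with an unknown reaction term. For $C^2$ diffusion coefficients, the resulting
margin has the same exponent $c_*$ as the best deterministic causal controller,
and this exponent is less than half of any that an unweighted criterion can
reach. Some restriction on the Lipschitz constant is therefore unavoidable when
decay must be uniform over unknown time-varying reaction terms.

The optimality statement concerns the exponential scale as $q\to\infty$. We do
not claim that the LMI is necessary for a given network or a given $q$. Nor do we
estimate the truncation order or the input amplitude needed in
Theorem~\ref{thm:feas}. The proof of Theorem~\ref{thm:limit} uses switching in
time and says nothing about classes of autonomous reaction terms. These points,
and a closed form for $c_*$, are not settled here.

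\appendix
\section{Well-posedness of the closed-loop system}\label{app:wp}

Consider $\dot z_n=-\lambda_nz_n+\beta_nu+F_n$ with $u\in L^2(0,T)$ and
$F\in L^2(0,T;L^2)$. Multiply by $2z_n/\lambda_n$, sum over finitely many modes, and
use $\sum\beta_n^2/\lambda_n^2=1$. For the truncated state this gives
\[
\frac d{dt}\|z\|_{-1/2}^2+\|z\|^2\le u^2+2\lambda_1^{-1/2}\|z\|_{-1/2}\|F\| ,
\]
and hence
\[
\sup_{[0,T]}\|z\|_{-1/2}^2+\int_0^T\|z\|^2
\le C\Big(\|z_0\|_{-1/2}^2+\int_0^Tu^2+T\int_0^T\|F\|^2\Big).
\]
The same computation on blocks of high modes shows that the series converges in
$C([0,T];\Hm)\cap L^2(0,T;L^2)$. The estimate therefore holds for the full state.

Now substitute $F=q_cz+f(t,\cdot,z)$, with $u$ either prescribed or equal to
$\pol(Z)$. The first map is globally Lipschitz on $L^2$, and $z\mapsto\pol(Z)$ is
globally Lipschitz on $\Hm$. The solution map is thus a contraction for some
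$T>0$ independent of the data. Iteration gives a unique global solution for every
$z_0\in\Hm$.

\end{document}
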